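# Duality gaps of partial Lagrange duals in $\mathbb R^n$ and intersection patterns of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible convex optimization problem in $\mathbb R^n$ with a real-valued objective, a finite optimal value and $m$ cone constraints. Moving some constraints into the geometric constraint set and dualizing the others produces $2^m$ dual problems, whose values lie between those of the Fenchel-Lagrange dual and the Fenchel dual. We determine which patterns of duality gaps they can have. Whenever there is a gap, the choices that leave one form the intersection pattern of $m$ convex sets in $\mathbb R^{n-2}$ without a common point, and every such pattern occurs. For the failure of strong duality the same holds with $\mathbb R^{n-1}$. When all the duals are solvable, we also characterize their values: dualizing constraints in dimension $n$ gives exactly the same systems of values as deleting constraints in dimension $n-1$.

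**Key Words.** convex optimization, duality gap, Fenchel-Lagrange duality, constraint qualifications, nerves of convex sets

**AMS subject classification.** 90C25, 90C46, 52A35

## 1 Introduction

For a convex problem with a geometric constraint and a cone constraint, Boţ and Wanka (cf. [6]) showed that the closed cone constraint qualification $(CCCQ)$ of Jeyakumar, Dinh and Lee (cf. [8]) amounts to strong Lagrange duality for all linear objectives. They traced its effect to the gap between two conjugate duals. The Fenchel-Lagrange dual attaches multipliers to all cone constraints, while the Fenchel dual treats all of them as geometric constraints.

If there are $m$ cone constraints, these two duals are the extreme members of a family. For each $J\subseteq\{1,\dots,m\}$ one may keep the constraints indexed by $J$ and dualize the rest. We ask *how the duality gap can depend on $J$*.

Keeping more constraints cannot enlarge the gap. We find all further restrictions on the set of those $J$ which leave a gap. For feasible problems in $\mathbb R^n$ with a real-valued objective and a finite value, the nonempty families of such $J$ are exactly the nerves of $m$ convex sets in $\mathbb R^{n-2}$ without a common point. The nonempty families of $J$ for which strong duality fails are exactly the corresponding nerves in $\mathbb R^{n-1}$. Thus the combinatorial geometry of convex sets applies to duality gaps, and so do its counterexamples. For instance, suppose that keeping $\{1,2\}$ closes a gap and that keeping $\{3,4\}$ closes it too. With three variables, one of the four mixed pairs must then close it. With four variables, none of them need do so.

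Shrinking the geometric constraint set is a classical way of regularizing a convex problem (cf. [5], [16] and, recently, [14]). Conditions for a zero gap for a fixed dual have also been much studied (cf. [4]). The closest result known to us is the consequence of Helly's theorem that $n$ constraints determine the optimal value (cf. [3], [10]). It implies that keeping $n$ suitable constraints gives strong duality. Our characterization lowers this number to the sharp value $n-1$ for every problem with a Lagrange duality gap. Pataki (cf. [11]) found a related effect for semidefinite programs, where a maximal singularity degree excludes a gap. We know of no earlier description of the possible families of partial duals.

Section 2 introduces the duals and three lemmas. Section 3 deals with the dual values. Section 4 contains the characterization and its consequences, together with results on matrix inequalities, on $(CCCQ)$ and on lower semicontinuous objectives. Section 5 gives the conclusions.

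## 2 Notation and preliminary results

Let $n,m\ge1$, let $M=\{1,\dots,m\}$ and let $C\subseteq\mathbb R^n$ be closed and convex. For $j\in M$, let $S_j$ be a closed convex cone in a Banach space $Z_j$, with dual cone $S_j^*$, and let $g_j:\mathbb R^n\to Z_j$ be continuous and $S_j$-convex. We write $\lambda g_j(x)=\langle\lambda,g_j(x)\rangle$ and denote the indicator function of a set $D$ by $\delta_D$. For real-valued constraints we always take $S_j=\mathbb R_+$. Put
$$C_J=\{x\in C: g_j(x)\in-S_j\ \ \forall j\in J\}\quad(J\subseteq M),\qquad A=C_M .$$
By a *convex program in $\mathbb R^n$* we mean a problem
$$(P)\quad \inf_{x\in A}f(x),$$
where $f:\mathbb R^n\to\mathbb R$ is convex, $A\neq\emptyset$ and the optimal value $v(P)$ is finite. Its *partial Lagrange duals* are
$$(D_J)\quad \sup_{\lambda_i\in S_i^*,\ i\notin J}\ \inf_{x\in C_J}\Big\{f(x)+\sum_{i\notin J}\lambda_ig_i(x)\Big\}.$$

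We denote the value of $(D_J)$ by $w(J)\in[-\infty,v(P)]$. The dual is *solvable* if its supremum is attained, which is automatic when $w(J)=-\infty$. *Strong duality holds for $J$* if $(D_J)$ is solvable and $w(J)=v(P)$. The problem $(D_\emptyset)$ is the usual Lagrange dual $(D_L)$.

The Fenchel-Lagrange dual with geometric constraint set $C_J$ is
$$(D_J^{FL})\quad \sup_{p\in\mathbb R^n,\ \lambda_i\in S_i^*}\Big\{-f^*(p)+\inf_{x\in C_J}\Big[\langle p,x\rangle+\sum_{i\notin J}\lambda_ig_i(x)\Big]\Big\}.$$
For $J=M$ it is the Fenchel dual $(D_F)$. Since $f$ is real-valued, $v(D_J^{FL})=w(J)$ for all $J$ (cf. Remark 4 in [6]).

**Definition 2.1** *The gap family and the failure family of $(P)$ are*
$$\mathcal G=\{J\subseteq M:w(J)<v(P)\},\qquad \mathcal F=\{J\subseteq M:\text{strong duality does not hold for }J\}.$$

Clearly $\mathcal G\subseteq\mathcal F$ and $M\notin\mathcal F$. In order to treat all the duals at once, define
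$$\gamma_j(x)=\max\{\lambda g_j(x):\lambda\in S_j^*,\ \|\lambda\|\le1\}.$$
This function is convex and satisfies $0\le\gamma_j(x)\le \operatorname{dist}(g_j(x),-S_j)$. By the bipolar theorem it vanishes exactly where $g_j(x)\in-S_j$. For $N\in\mathbb N$ put
$$\varphi_N=f+N\sum_{j\in M}\gamma_j,\qquad w_N(J)=\inf_{x\in C_J}\varphi_N(x).$$
The functions $\varphi_N$ are proper, convex and lower semicontinuous, and
$$\varphi_N+\delta_C\ \uparrow\ f+\delta_A\quad\text{pointwise}.\tag{1}$$

**Lemma 2.1** *For every $J$, the number $w_N(J)$ is the maximum of the objective of $(D_J)$ over the multipliers with $\|\lambda_i\|\le N$. Hence $w_N(J)\uparrow w(J)$, the function $w$ is monotone with respect to inclusion, and $(D_J)$ is solvable if and only if $w_N(J)=w(J)$ for large $N$.*

**Proof.** These multipliers form a convex weak* compact set. The Lagrangian is affine and weak* continuous in the multipliers and convex in $x$. For $x\in C_J$ its maximum over this set is $\varphi_N(x)$, because $\gamma_j(x)=0$ for $j\in J$. Under these hypotheses Fan's minimax theorem (cf. [7]) allows us to interchange the infimum and the maximum. The other assertions follow. □

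Fix $a\in A$. Let $R$ be the recession cone of the closed convex set $\{x\in A:f(x)\le f(a)\}$, and let $r=\dim R$.

We use three standard facts (cf. Theorems 8.3, 8.4 and 8.6 in [12]). A closed convex set containing a half-line recedes in its direction. An unbounded closed convex set has a nonzero recession direction. A proper, convex and lower semicontinuous function that is bounded above on a half-line is nonincreasing in that direction from every point. Part (b) of the next lemma is a form of the classical zero gap theorem for bounded level sets.

**Lemma 2.2**

(a) *For all $J$, $N$, $x\in\mathbb R^n$ and $e\in R$, one has $C_J+e\subseteq C_J$ and $\varphi_N(x+e)\le\varphi_N(x)$.*

(b) *If $\lim_N w_N(\emptyset)<v(P)$, then $r\ge1$.*

**Proof.** (a) The half-line $a+\mathbb R_+e$ lies in $A\subseteq C_J$. By (1), $\varphi_N\le f(a)$ on it.

(b) Choose $\alpha$ with $\lim_Nw_N(\emptyset)<\alpha<v(P)$. The sets $B_N=\{x\in C:\varphi_N(x)\le\alpha\}$ are nonempty, closed, convex and decreasing. By (1) their intersection is empty, so all of them are unbounded. Their recession cones are closed, nontrivial and decreasing, and therefore contain a common unit vector $e$. For $t\ge0$ we obtain $a+te\in C$ and $\varphi_N(a+te)\le\varphi_N(a)\le f(a)$. Letting $N\to\infty$ gives $e\in R$. □

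Projection along recession directions was used by Abrams (cf. [1]) for problems with unattained infima. We need the fact that it preserves finite intersections.

**Lemma 2.3** *Let $T\subseteq\mathbb R^n$ be a convex cone containing $0$, and let $\pi$ be the quotient map onto $\mathbb R^n/(T-T)$. If $B_i+T\subseteq B_i$ for $i=1,\dots,k$, then $\pi(\bigcap_iB_i)=\bigcap_i\pi(B_i)$.*

**Proof.** By induction it suffices to take $k=2$. Let $x_i\in B_i$ satisfy $\pi(x_1)=\pi(x_2)$. Then $x_1-x_2=e_2-e_1$ with $e_1,e_2\in T$. The point $x_1+e_1=x_2+e_2$ lies in $B_1\cap B_2$ and has the same image. The other inclusion is trivial. □

## 3 The optimal values of the partial duals

We compare the dualization of constraints with their deletion.

**Definition 3.1** *A function $u:2^M\to[-\infty,+\infty)$ with $u(M)$ finite is a deletion profile in dimension $d$ if there are convex sets $K_0,K_1,\dots,K_m\subseteq\mathbb R^d$, not necessarily closed, and a convex function $h:\mathbb R^d\to\mathbb R$ such that*
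$$u(J)=\inf\Big\{h(y):y\in K_0\cap\bigcap_{j\in J}K_j\Big\}\quad\forall J\subseteq M.$$

**Theorem 3.1**

(a) *The functions $w$ belonging to convex programs in $\mathbb R^n$ all of whose partial duals are solvable are exactly the deletion profiles in dimension $n-1$.*

(b) *For every convex program in $\mathbb R^n$, the function $w$ is the pointwise limit of a nondecreasing sequence of deletion profiles in dimension $n-1$.*

**Proof.** Let a convex program be given. If $R=\{0\}$, then $w$ is a finite constant by Lemmas 2.1 and 2.2, hence a deletion profile.

Otherwise take $e\in R\setminus\{0\}$, and let $\pi$ be the quotient map onto $\mathbb R^n/\mathbb Re\cong\mathbb R^{n-1}$. Put
$$K_0=\pi(C),\qquad K_j=\pi(C_{\{j\}}),\qquad h_N(y)=\inf\{\varphi_N(x):\pi(x)=y\}.$$
The function $h_N$ is convex and nowhere $+\infty$. By Lemma 2.2 (a),
$$h_N(\pi(a))=\inf_{t\ge0}f(a+te)\ge v(P)>-\infty,$$
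so $h_N$ is real-valued. Lemma 2.3 with $T=\mathbb R_+e$ gives $K_0\cap\bigcap_{j\in J}K_j=\pi(C_J)$, and the infimum of $h_N$ over this set is $w_N(J)$. Thus every $w_N$ is a deletion profile. By Lemma 2.1 this proves (b). If all the duals are solvable, then $w=w_N$ for large $N$, which proves one inclusion in (a).

Conversely, let $u$ be a deletion profile in dimension $n-1$, given by $h$ and $K_0,\dots,K_m$. For every $J$ choose a minimizing sequence for $u(J)$. Let $b$ be a term of the sequence chosen for $M$, so that $b$ belongs to all the sets $K_j$.

We first lift these sets to closed sets in $\mathbb R^n$. Fix $j\in\{0,\dots,m\}$. Enumerate as $(y_k)_{k\ge1}$, with repetitions if necessary, all terms of the chosen sequences that lie in $K_j$. Define
$$\widehat K_j=\Big\{\Big(\sum_k\theta_ky_k,\ t\Big):\ \theta_k\ge0,\ \sum_k\theta_k=1,\ \sum_k k(1+\|y_k\|)\theta_k\le t\Big\}.$$
This set is convex, lies in $\{t\ge1\}$, and contains $(y_k,t)$ for each $k$ and all sufficiently large $t$. A convex set in a finite dimensional space contains the absolutely convergent infinite convex combinations of its points (cf. [13]). Therefore $\widehat K_j\subseteq K_j\times\mathbb R$.

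To see that $\widehat K_j$ is closed, take a convergent sequence in it, with last coordinates bounded by $t_0$. After passing to a subsequence, each coefficient $\theta_k$ converges. The estimate
$$\sum_{k>q}(1+\|y_k\|)\theta_k\le t_0/q$$
holds uniformly along the sequence. Hence the limit coefficients sum to one and represent the first component of the limit point. By Fatou's lemma they also satisfy the required inequality.

Now put
$$C=\widehat K_0,\qquad f(y,t)=h(y),\qquad g_j(y,t)=\sqrt{\operatorname{dist}((y,t),\widehat K_j)^2+t^2}-t\quad(j\in M).$$
Each $g_j$ is convex and nonnegative, and it vanishes exactly on $\widehat K_j$. For fixed $y$ and large $t$, the distance in its definition is at most $\|y-b\|$. Thus $g_j(y,t)\to0$ as $t\to+\infty$.

Fix $J$ and multipliers $\lambda_i\ge0$. The Lagrangian is at least $u(J)$ on $C_J$. If $y$ is a term of the minimizing sequence for $u(J)$, then $(y,t)\in C_J$ for large $t$, and the Lagrangian at $(y,t)$ tends to $h(y)$. So the objective of $(D_J)$ is identically $u(J)$. In particular, $(D_J)$ is solvable and $w=u$. □

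**Remark 1.** The functions $g_j$ above are modelled on the constraint $\sqrt{y^2+t^2}-t\le0$ in Duffin's well-known example of a duality gap. Representing an $F_\sigma$ convex set as a projection of a closed one is also a known device, which to our knowledge goes back to Klee (cf. [9]).

## 4 Connections to the intersection patterns of convex sets

We use the following notion from combinatorial geometry (cf. [15]).

**Definition 4.1** *A family $\Delta\subseteq2^M$ is $d$-representable if there are convex sets $P_1,\dots,P_m\subseteq\mathbb R^d$, possibly empty, such that*
$$\Delta=\Big\{J\subseteq M:\bigcap_{j\in J}P_j\ne\emptyset\Big\}.$$
*One then calls $\Delta$ the nerve of these sets.*

The intersection over $J=\emptyset$ is $\mathbb R^d$, and no family is $d$-representable for $d<0$. A $d$-representable family is also representable in all higher dimensions. The sets $P_j$ can be taken to be polytopes: choose a point in each nonempty intersection and replace $P_j$ by the convex hull of the chosen points it contains.

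A feasible point allows us to remove one dimension by central projection.

**Lemma 4.1** *Let $Q,K_1,\dots,K_m\subseteq\mathbb R^k$ be convex, with $Q\ne\emptyset$. Suppose that some point of $\bigcap_{j\in M}K_j$ lies outside $Q$. Then*
$$\Delta=\Big\{J:Q\cap\bigcap_{j\in J}K_j\ne\emptyset\Big\}$$
*is $(k-1)$-representable.*

**Proof.** We may assume that the given point is $0$. For each $J\in\Delta$ choose $x_J\in Q\cap\bigcap_{j\in J}K_j$, and let $B\subseteq Q$ be the convex hull of these points. Since $B$ is compact and $0\notin B$, some linear functional $\ell$ is positive on $B$. The map $\rho(x)=x/\ell(x)$ takes convex subsets of $B$ to convex subsets of the hyperplane $\{\ell=1\}$. Put $P_j=\rho(B\cap K_j)$.

If $J\in\Delta$, then $\rho(x_J)\in\bigcap_{j\in J}P_j$. Conversely, let $J\ne\emptyset$ and $z\in\bigcap_{j\in J}P_j$. There are $t_j>0$ with $t_jz\in B\cap K_j$. For $t=\min_{j\in J}t_j$, the point $tz$ lies in $B\subseteq Q$. It also lies in every $K_j$ with $j\in J$, because $0\in K_j$. Hence $J\in\Delta$. □

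**Proposition 4.2** *For every $N$ and every real $\alpha\le w_N(M)$, the family $\{J:w_N(J)<\alpha\}$ is empty or $(n-r-1)$-representable.*

**Proof.** Put $Q=\{x\in C:\varphi_N(x)<\alpha\}$. Then
$$w_N(J)<\alpha\iff Q\cap\bigcap_{j\in J}C_{\{j\}}\ne\emptyset,$$
and $Q\cap A=\emptyset$. Assume that $Q\neq\emptyset$. By Lemma 2.2 (a), the sets $Q$, $A$ and $C_{\{j\}}$ are stable under addition of $R$.

Let $\pi$ be the quotient map onto $\mathbb R^n/(R-R)\cong\mathbb R^{n-r}$. Lemma 2.3 gives
$$w_N(J)<\alpha\iff\pi(Q)\cap\bigcap_{j\in J}\pi(C_{\{j\}})\ne\emptyset,$$
as well as $\pi(Q)\cap\pi(A)=\emptyset$. So $\pi(a)$ belongs to all the sets $\pi(C_{\{j\}})$ but not to $\pi(Q)$, and Lemma 4.1 applies. □

We come to the main result.

**Theorem 4.3** *Let $\Delta\subseteq2^M$ be nonempty, with $M\notin\Delta$.*

(a) *$\Delta$ is the failure family of a convex program in $\mathbb R^n$ if and only if it is $(n-1)$-representable.*

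(b) *The following statements are equivalent:*

- (i) *$\Delta$ is the gap family of a convex program in $\mathbb R^n$;*
- (ii) *$\Delta$ is the failure family of a convex program in $\mathbb R^n$ with $v(D_L)<v(P)$;*
- (iii) *$\Delta$ is $(n-2)$-representable.*

*In both parts the program can be chosen with a linear objective, real-valued constraints, an optimal solution and finite dual values.*

**Proof.** *Necessity.* There are only finitely many sets $J$. Hence Lemma 2.1 gives
$$\mathcal F=\{J:w_N(J)<v(P)\}\quad\text{for large }N.\tag{2}$$
Next let $\beta\le v(P)$ be real. Choose a real $\alpha<\beta$ larger than all values of $w$ that are below $\beta$. Then
$$\{J:w(J)<\beta\}=\{J:w_N(J)<\alpha\}\quad\text{for large }N.\tag{3}$$
For $\beta=v(P)$ this family is $\mathcal G$.

Since $w_N(M)=v(P)$, Proposition 4.2 shows that the families in (2) and (3) are empty or $(n-r-1)$-representable. This proves necessity in (a). In cases (i) and (ii) we have $w(\emptyset)<v(P)$, so $r\ge1$ by Lemma 2.2 (b), and (iii) follows.

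*Sufficiency.* Let $\Delta$ be the nerve of polytopes $P_j\subseteq\mathbb R^d$. Denote the last coordinate of $y\in\mathbb R^{d+1}$ by $s(y)$, and put
$$K_j=\operatorname{conv}\big(\{0\}\cup(P_j\times\{1\})\big).$$
If $J\in\Delta$, then $\bigcap_{j\in J}K_j$ contains a segment $[0,y_J]$ with $s(y_J)=1$. If $J\notin\Delta$, this intersection is $\{0\}$.

For (a), take $d=n-1$ and
$$C=\mathbb R^n,\qquad f(y)=-s(y),\qquad g_j(y)=\operatorname{dist}(y,K_j)^2.$$
Then $A=\{0\}$ and $v(P)=0$, and $w\equiv0$ by Lemma 2.2 (b). If $J\notin\Delta$, then $C_J=A$ and strong duality holds. If $J\in\Delta$, then for any multipliers the Lagrangian at $\tau y_J\in C_J$, $0<\tau\le1$, is at most
$$-\tau+\tau^2\|y_J\|^2\sum_{i\notin J}\lambda_i.$$
This is negative for small $\tau$. Hence $\mathcal F=\Delta$.

For (b), take $d=n-2$, use the variables $(y,t)\in\mathbb R^{n-1}\times\mathbb R$, and put
$$C=\{(y,t):s(y)\le1\},\qquad f(y,t)=-s(y),\qquad g_j(y,t)=\sqrt{\operatorname{dist}(y,K_j)^2+t^2}-t.$$
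The function $g_j$ is convex and nonnegative, with zero set $K_j\times\mathbb R_+$. Thus $A=\{0\}\times\mathbb R_+$ and $v(P)=0$. If $J\notin\Delta$, then $C_J=A$ and strong duality holds. If $J\in\Delta$, every Lagrangian is at least $-1$ on $C_J$ and tends to $-1$ along $(y_J,t)$ as $t\to+\infty$. So $w(J)=-1$. Therefore $\mathcal G=\mathcal F=\Delta$, which gives (i) and (ii). □

We draw some consequences with the help of two classical theorems. By Helly's theorem, a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ members with empty intersection. By Lovász's colourful version (cf. [2]), given $d+1$ such families, one can choose one member from each so that the chosen sets have empty intersection.

**Corollary 4.4** *Consider a convex program in $\mathbb R^n$ with $v(D_L)<v(P)$. Then $n\ge2$, and the following statements hold.*

(a) *Every $J$ for which strong duality holds, in particular $J=M$, has a subset with at most $n-1$ elements for which strong duality holds.*

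(b) *If $w(J_1)=\dots=w(J_{n-1})=v(P)$, there are $j_i\in J_i$ with $w(\{j_1,\dots,j_{n-1}\})=v(P)$.*

(c) *Every $J$ has a subset $J'$ with $|J'|\le n-1$ and $w(J')=w(J)$. Hence the partial duals have at most $\sum_{k=0}^{n-1}\binom mk$ different values. This number is attained for all $n\ge2$ and $m\ge1$.*

**Proof.** By Theorem 4.3, both $\mathcal F$ and $\mathcal G$ are $(n-2)$-representable. Apply Helly's theorem to $\mathcal F$ to obtain (a), and the colourful version to $\mathcal G$ to obtain (b).

In (c), take $J'=\emptyset$ if $w(J)=w(\emptyset)$. Otherwise the family (3) with $\beta=w(J)$ is $(n-2)$-representable and does not contain $J$, so Helly's theorem provides $J'$.

By Theorem 3.1, it remains to construct a deletion profile in dimension $d=n-1$ that is injective on the sets with at most $d$ elements. Choose $a_1,\dots,a_m\in\mathbb R^d$ such that any $d$ or fewer of them are linearly independent. The subspaces
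$$L_J=\{y:\langle a_j,y\rangle=0\ \ \forall j\in J\},\qquad |J|<d,$$
are nonzero and pairwise different. Different subspaces have different quadratic forms as squared distance functions. So there is a point $c$ whose distances to these subspaces and to $\{0\}$ are pairwise different.

For $|J|=d$ write $c=\sum_{j\in J}c_j^Ja_j$. No coefficient vanishes, since $c_j^J=0$ would give $\operatorname{dist}(c,L_{J\setminus\{j\}})=\|c\|$. We can therefore choose $b_1,\dots,b_m>0$ such that the numbers $\sigma_J=\sum_{j\in J}b_j|c_j^J|$, $|J|=d$, are pairwise different. Take
$$K_0=\mathbb R^d,\qquad K_j=\{y:|\langle a_j,y\rangle|\le\varepsilon b_j\},\qquad h(y)=\|y-c\|^2.$$
As $\varepsilon\downarrow0$, we have $u(J)\to\operatorname{dist}(c,L_J)^2$ for $|J|<d$, and $u(J)=\|c\|^2-2\varepsilon\sigma_J+O(\varepsilon^2)$ for $|J|=d$. For small $\varepsilon$ all these values are different. □

**Example.** The number $n-1$ in (a) cannot be lowered. Let $m=n-1$ and
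$$C=\Big\{(y,t)\in\mathbb R_+^{n-1}\times\mathbb R:\sum_jy_j\le1\Big\},\qquad f(y,t)=-\sum_jy_j,\qquad g_j(y,t)=\sqrt{y_j^2+t^2}-t.$$
Then $v(P)=0$. If $i\notin J$, taking $y$ to be the $i$-th unit vector and letting $t\to+\infty$ shows that $w(J)=-1$.

The assumption of a gap cannot be omitted either. For $C=\mathbb R^n$, $f(x)=\sum_jx_j$ and $g_j(x)=x_j^2$, $j=1,\dots,n$, strong duality holds only if all $n$ constraints are kept.

**Remark 2.** Every nonempty family closed under taking subsets is $d$-representable for some $d$ (cf. [15]). Composing the data of Theorem 4.3 with a continuous linear surjection onto $\mathbb R^{d+2}$ realizes any such family not containing $M$ in any infinite dimensional Banach space. This is why we work in a fixed finite dimension.

The constraints used in the proof of Theorem 4.3 have no Slater points. One additional variable suffices to obtain the patterns from linear matrix inequalities that are individually regular.

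**Theorem 4.5** *Let $\Delta$ be $d$-representable, contain all singletons and not contain $M$. Then $\Delta$ is the gap family of a convex program in $\mathbb R^{d+3}$ in which $f$ is linear, $C$ is a half-space, and each constraint is a block diagonal linear matrix inequality with $2\times2$ blocks that has a Slater point in $C$.*

**Proof.** Represent $\Delta$ by nonempty polytopes $P_j\subseteq\mathbb R^d$ and add to each a small cube centred at $0$. By compactness the nerve is unchanged, and now the interiors of the $P_j$, $j\in J$, meet whenever $J\in\Delta$. Write the cone generated by $P_j\times\{1\}$ as
$$\{y\in\mathbb R^{d+1}:\ell_{jk}(y)\ge0,\ k=1,\dots,k_j\},$$
with nonzero linear forms $\ell_{jk}$.

In the variables $(y,s,t)\in\mathbb R^{d+1}\times\mathbb R\times\mathbb R$, take $f=-s$ and $C=\{s\le1\}$. Let the $j$-th constraint be
$$\begin{pmatrix}\ell_{jk}(y)&s\\ s&t\end{pmatrix}\succeq0,\qquad k=1,\dots,k_j.$$
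The origin is feasible. If $J\notin\Delta$, the constraints in $J$ force $y=0$ and then $s=0$. Hence $w(J)=v(P)=0$.

If $J\in\Delta$, choose $y_J$ with $\ell_{jk}(y_J)>0$ for all $j\in J$ and all $k$. Put $x_\varepsilon=(\varepsilon y_J,1,\varepsilon^{-2})\in C$. For small $\varepsilon>0$, all blocks of the constraints in $J$ are positive definite at $x_\varepsilon$. Applied to singletons, this gives the Slater points.

Moreover, at $x_\varepsilon$ every block of every constraint is within $O(\varepsilon)$ of the positive semidefinite matrix
$$\begin{pmatrix}\varepsilon^2&1\\1&\varepsilon^{-2}\end{pmatrix}.$$
So $\gamma_i(x_\varepsilon)\to0$ for all $i\in M$. Since $f\ge-1$ on $C$, we get $w_N(J)=-1$ for every $N$, and thus $w(J)=-1$. □

The restrictions found so far concern one objective at a time. They disappear for $(CCCQ)$, which holds if and only if there is strong Lagrange duality for all linear objectives (cf. Theorem 3.2 in [6]).

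**Proposition 4.6** *Let $\Delta\subseteq 2^M$ be nonempty and closed under taking subsets, with $M\notin\Delta$. There are continuously differentiable convex functions $g_1,\dots,g_m$ on $C=\mathbb R^2$ such that the system with geometric set $C_J$ and constraints $g_i\le0$, $i\notin J$, violates $(CCCQ)$ exactly when $J\in\Delta$.*

**Proof.** Let $T_1,\dots,T_q$ be the maximal members of $\Delta$. Choose different unit vectors $e_1,\dots,e_q\in\mathbb R^2$, and put
$$\ell_k(x)=\langle e_k,x\rangle-1,\qquad g_j=\sum_{k:\ j\notin T_k}\max\{\ell_k,0\}^2.$$
Then $C_J$ is defined by the inequalities $\ell_k\le0$ with $J\not\subseteq T_k$, and $A$ is defined by all $q$ inequalities. If $J\notin\Delta$, then $C_J=A$, so the zero multiplier gives strong duality for every linear objective.

Now let $J\subseteq T_k$. The objective $-\langle e_k,\cdot\rangle$ has minimum $-1$ over $A$, attained at $e_k$. For small $\tau>0$ we have $(1+\tau)e_k\in C_J$, and any fixed Lagrangian takes the value $-1-\tau+O(\tau^2)$ there. Hence strong duality fails for this objective. □

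Finally, we weaken the assumption on $f$. The partial Lagrange and Fenchel-Lagrange duals may then have different values, and $v(D_F)$ may be smaller than $v(P)$. Both families of duals still obey the same restriction.

**Theorem 4.7** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $v(P)$ be finite. Then each of the families*
$$\{J:v(D_J)<v(P)\}\qquad\text{and}\qquad\{J:v(D_J^{FL})<v(D_F)\}$$
*is empty or $(n-2)$-representable. Every $(n-2)$-representable family not containing $M$ occurs in both roles.*

**Proof.** Choose $a\in A\cap\operatorname{dom}(f)$. The proofs of Lemma 2.2 and Proposition 4.2 use only that the $\varphi_N$ are proper, convex and lower semicontinuous and satisfy (1).

For the first family keep $\varphi_N=f+N\sum_j\gamma_j$. The minimax argument of Lemma 2.1, applied on $C_J\cap\operatorname{dom}(f)$, gives $w_N(J)\uparrow v(D_J)$.

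For the second family, take $N$ so large that the ball of radius $N$ about the origin meets $\operatorname{dom}(f^*)$, and put
$$f_N(x)=\sup_{\|p\|\le N}\{\langle p,x\rangle-f^*(p)\},\qquad\varphi_N=f_N+N\sum_j\gamma_j.$$
The functions $f_N$ are real-valued and convex, and they increase to $f$. So (1) holds. The conjugate of $f_N$ equals $f^*$ on that ball and $+\infty$ elsewhere. By Lemma 2.1 and Fenchel duality for the continuous function $f_N$, the number $w_N(J)$ is the maximum of the objective of $(D_J^{FL})$ over $\|p\|\le N$, $\|\lambda_i\|\le N$. Hence $w_N(J)\uparrow v(D_J^{FL})$.

In either case the family in question is $\{J:\lim_Nw_N(J)<\lim_Nw_N(M)\}$. Suppose that it is nonempty. Then $\lim_Nw_N(\emptyset)<v(P)$, so $r\ge1$. As in (3), the family equals $\{J:w_N(J)<\alpha\}$ for some $N$ and some real $\alpha\le w_N(M)$. Proposition 4.2 gives the representability. The last assertion follows from Theorem 4.3, because the two families coincide for real-valued $f$. □

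## 5 Conclusions

For convex programs in $\mathbb R^n$ we have determined which choices of retained constraints can leave a duality gap and which can leave a failure of strong duality. The answers are the intersection patterns of convex sets without a common point in dimensions $n-2$ and $n-1$, respectively. A feasible point accounts for the loss of one dimension, and the recession direction forced by a gap accounts for the second.

The dual values have been characterized exactly when all partial duals are solvable, and up to pointwise limits in general. We leave open whether unsolvable duals can produce a system of values that is not itself a deletion profile in dimension $n-1$.
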